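# Linear Programming Reformulations and Their Limits for Distributionally Robust Appointment Scheduling with Bounded Runs of No-shows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributionally robust (DR) scheduling model of Jiang, Shen, and Zhang (2017). It has $n$ appointments in a fixed order, known means and supports of attendance and service durations, and linear costs obeying a standard condition on idleness. The support excludes $K$ consecutive no-shows. For server-based waiting costs, those authors obtain polynomial-sized linear programming (LP) reformulations when $K=2$ or $K=n+1$. For the same costs, we give an exact LP of size $O(n^2)$ for every $K$, with a constant independent of $K$. We also extend their convex hull theorem from $K=2$ to every $K$, by an extended formulation of optimal size $\Theta(n^3)$. When waiting costs are heterogeneous and may depend on attendance, we prove that all instances have polynomial-sized LP reformulations if and only if $K=\Omega(n)$.

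*Key words*: appointment scheduling; no-shows; distributionally robust optimization; convex hulls; extended formulations; nonnegative rank

## 1. Introduction

A clinic must fix its appointment times before it learns who will attend and how long each visit will take. Short slots cause waiting and overtime, while long slots leave the server idle. When the data support little more than estimates of means and ranges, it is natural to choose the schedule with the smallest worst-case expected cost over all distributions that match these estimates.

Jiang et al. (2017) develop this model and control its conservativeness by excluding any run of $K$ consecutive no-shows. Their main theorems describe the convex hull of a mixed-integer separation problem for $K=2$ and derive from it an LP of size $O(n^3)$. They also obtain an LP for $K=n+1$, where no pattern is excluded. For $3\le K\le n$, they solve a mixed-integer program in each iteration of a cutting-plane method, which takes close to an hour on their instances with $n=50$. They propose the same type of method for waiting costs that depend on attendance.

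In this paper, we show that their main model needs no integer programming for any $K$. One LP of quadratic size covers the whole range. For attendance-dependent waiting costs, we determine which growth rates of $K$ allow an LP of polynomial size.

### 1.1. Literature Review

Denton and Gupta (2003) treat appointment scheduling as a two-stage stochastic LP. DR versions have been studied with cross moments (Kong et al. 2013), marginal moments (Mak et al. 2015), partial correlations (Padmanabhan et al. 2021), and independent durations (van Eekelen et al. 2025). Mak et al. (2015) encode the dual extreme points of the recourse problem by partitions into intervals. Jiang et al. (2017) build on this encoding, and so do we.

The closest later work is Jiang et al. (2019). They combine a Wasserstein ambiguity set with a budget on the total number of no-shows. Under homogeneous costs, they convert a dynamic program into a network flow LP, a general technique described by Martin et al. (1990). In our setting, this technique with a counter for the current run of no-shows would give size $O(Kn^2)$. We remove the factor $K$ using a structural property of no-shows and the sliding-window decomposition of van Herk (1992) and Gil and Werman (1993).

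Long et al. (2024) solve two-stage DR problems, including appointment scheduling, through supermodularity. The same property underlies our upper bound for attendance-dependent costs, where we use the closure formulation of Rhys (1970) and Picard (1976). We do not claim tractability of the unrestricted case $K=n+1$ as new. Our concern is $K\le n$, where the support is not a sublattice of $\{0,1\}^n$.

Our lower bounds use the factorization argument of Yannakakis (1991) and rank bounds of Kaibel and Weltge (2015) and Kothari et al. (2017). Passing through a subset-sum equation follows Avis and Tiwary (2015) and Pokutta and Van Vyve (2013). The quadratic function that arises is a half-product in the sense of Badics and Boros (1998). The new step is to realize it as the worst-case cost of a schedule.

### 1.2. Contributions of the Paper

Our results hold under the assumptions of Section 2.

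1. For server-based waiting costs and every $K$, we give an exact LP with at most $9(n+1)^2$ inequalities (Theorem 2). This covers the range $3\le K\le n$ left open by Jiang et al. (2017) and improves their size for $K=2$ by a factor of order $n$. Worst-case conditional value-at-risk (CVaR) constraints also have size $O(n^2)$.
2. We describe their convex hull for every $K$ by $O(n^3)$ inequalities in an extended space, and this order is optimal (Theorem 1). Without auxiliary variables, at least $2^{n-K+1}-1$ inequalities are needed when $3\le K\le n$ (Proposition 1).
3. For general waiting costs, we prove that $K=\Omega(n)$ is necessary and sufficient for all instances to have LP reformulations of polynomial size (Theorem 3). The lower bound uses no complexity assumption. We also prove NP-hardness for every fixed $K$ (Proposition 2).

### 1.3. Structure of the Paper

Section 2 states the model. Section 3 derives the convex hull, and Section 4 derives the quadratic-size LP. Section 5 treats general waiting costs, and Section 6 concludes. All proofs appear in the e-companion (EC) after the references.

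**Notation:** We write $[n]=\{1,\dots,n\}$, $[k,j]=\{k,\dots,j\}$ for indices $k,j$, and $a^+=\max\{a,0\}$. Empty sums are zero. The *size* of a linear system is its number of inequalities. An *extended formulation* of a set is a linear system whose solution set projects onto it.

## 2. Formulations of DR Appointment Scheduling

### 2.1. Modeling Waiting, Idleness, and Overtime

There are $n\ge2$ appointments and a time limit $T$. A schedule is a vector of slot lengths in
$$X=\Big\{x\in\mathbb R^n_+:\ \sum_{i=1}^n x_i=T\Big\}.$$
Appointment $i$ has attendance indicator $q_i\in\{0,1\}$ and duration $s_i$, so it occupies the server for time $z_i=q_is_i$. Waiting and idle times satisfy
$$w_1=0,\qquad w_{i+1}=(w_i+z_i-x_i)^+,\qquad u_i=(x_i-w_i-z_i)^+\qquad \forall i\in[n],$$
and $w_{n+1}$ is the overtime. The total cost is
$$Q(x,q,s)=\sum_{i=1}^n\big[(c^{\rm s}_i+c^{\rm a}_iq_i)w_i+c^{\rm u}_iu_i\big]+c^{\rm o}w_{n+1}.\tag{1}$$
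All unit costs are nonnegative, and we make the standard assumption $c^{\rm u}_{i+1}-c^{\rm u}_i\le c^{\rm s}_{i+1}$ for $i<n$.

Waiting costs are *server-based* if $c^{\rm a}=0$. This is the main model of Jiang et al. (2017). Arbitrary $c^{\rm a}\ge0$ gives the *general* waiting costs of their Section EC.1.

### 2.2. Supports and Ambiguity Set

For $K\in[2,n+1]$ and bounds $0\le s^{\rm L}\le s^{\rm U}$, let
$$D_q^{(K)}=\Big\{q\in\{0,1\}^n:\sum_{j=i}^{i+K-1}q_j\ge1\ \ \forall i\in[n-K+1]\Big\},\qquad D_s=\{s: s^{\rm L}\le s\le s^{\rm U}\}.$$
The ambiguity set $\mathcal F$ consists of the distributions on $D_q^{(K)}\times D_s$ with $\mathbb E[s]=\mu$ and $\mathbb E[q]=\nu$. We assume only that $\mathcal F$ is nonempty. In particular, durations may be deterministic and $\nu_i$ may equal $0$ or $1$. The DR expectation model is
$$\min_{x\in X}\Phi(x),\qquad \Phi(x):=\sup_{\mathbb P\in\mathcal F}\mathbb E_{\mathbb P}[Q(x,q,s)].\tag{2}$$

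**Definition 1.** An *LP reformulation* of an instance of (2) is an extended formulation of $\{(x,\theta):x\in X,\ \theta\ge\Phi(x)\}$.

Such a system can be used both to minimize and to constrain the worst-case cost. Its coefficients may depend on the data in any way. The LPs of Jiang et al. (2017) are of this kind.

### 2.3. The Separation Problem

Define $b_\ell=c^{\rm s}_\ell+c^{\rm u}_{\ell-1}-c^{\rm u}_\ell$ for $\ell\in[2,n]$, and $b_{n+1}=c^{\rm o}+c^{\rm u}_n$. These numbers are nonnegative. Put $c^{\rm a}_{n+1}=0$ and $q_{n+1}=1$, and let $\hat D_s=\prod_i\{s^{\rm L}_i,s^{\rm U}_i\}$.

**Lemma 1.** *For every $x\in X$,*
$$Q(x,q,s)=\sum_{i=1}^nc^{\rm u}_i(x_i-z_i)+\sum_{\ell=2}^{n+1}(b_\ell+c^{\rm a}_\ell q_\ell)w_\ell,\qquad w_\ell=\max_{k\in[\ell]}\sum_{i=k}^{\ell-1}(z_i-x_i).\tag{3}$$
*Moreover, $\Phi(x)=\min_{\rho,\gamma\in\mathbb R^n}\{\mu^{\mathsf T}\rho+\nu^{\mathsf T}\gamma+H(x,\rho,\gamma)\}$, where*
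$$H(x,\rho,\gamma)=\max_{q\in D_q^{(K)},\ s\in\hat D_s}\big\{Q(x,q,s)-\rho^{\mathsf T}s-\gamma^{\mathsf T}q\big\}.\tag{4}$$

This lemma is standard, and EC.1 includes a proof for completeness. We call (4) the separation problem.

## 3. Convex Hull of the Separation Problem for Every $K$

For server-based costs, Jiang et al. (2017) write (4) as a linear optimization problem over a mixed-integer set $F$. A point $(t,q,s,p,o)$ belongs to $F$ if:

- $t=(t_{kj})_{1\le k\le j\le n+1}$ is the incidence vector of a partition of $[n+1]$ into intervals $[k,j]$;
- $q\in D_q^{(K)}$ and $s\in D_s$;
- $p_{ikj}=q_it_{kj}$ and $o_{ikj}=q_is_it_{kj}$ for all $k\le i\le j$ with $i\le n$.

We omit their dummy coordinates with $i=n+1$. Their Theorem 1 describes $\operatorname{conv}(F)$ for $K=2$ by $O(n^3)$ inequalities in these variables. Our first result, proved in EC.2.1, shows that no such description exists already for $K=3$.

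**Proposition 1.** *If $3\le K\le n$, every linear description of $\operatorname{conv}(F)$ in the variables $(t,q,s,p,o)$ has size at least $2^{n-K+1}-1$.*

We therefore introduce auxiliary flow variables.

### 3.1. A Network for Sliding Windows

Regard $0$ and $n+1$ as appointments that always show up. Then $q\in D_q^{(K)}$ exactly when successive shows are at most $K$ positions apart. The following network, a graph version of the van Herk–Gil–Werman decomposition, expresses this relation with a bounded number of arcs per position.

The network $\mathcal W_m$ has inputs $h\in[0,m-1]$, outputs $i\in[m]$, and internal nodes $P_h,S_h$ for $h\in[0,m-1]$. Its arcs are:

- from input $h$ to $P_h$ and to $S_h$;
- $P_{h-1}\to P_h$ and $S_h\to S_{h-1}$, for $h\in[m-1]$ with $K\nmid h$;
- from $P_{i-1}$ to output $i$, and, if $i\ge K$, from $S_{i-K}$ to output $i$.

**Lemma 2.** *The network $\mathcal W_m$ is acyclic and has at most $6m$ arcs. Output $i$ is reachable from input $h$ if and only if $i-K\le h<i$.*

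The proof is in EC.2.2.

### 3.2. The Extended Formulation

We build a network $\mathcal N$ with two main types of nodes. A *boundary node* $\langle k,d\rangle$, for $1\le k\le d\le n+1$, indicates that an interval starts at $k$ and that the next show is due by position $d$. A *show node* $(i,k,j)$, for $1\le k\le i\le j\le n+1$, indicates that appointment $i$ shows up within the interval $[k,j]$. The source is $\langle1,K\rangle$, and there is one sink. The arcs are:

- **(A1)** $\langle k,d\rangle\to\langle k,d-1\rangle$ for $k<d$.
- **(A2)** $\langle k,d\rangle\to\langle j+1,d\rangle$ for $k\le j<d$, labeled $[k,j]$.
- **(A3)** $\langle k,i\rangle\to(i,k,j)$ for $k\le i\le j$, labeled $[k,j]$.
- **(A4)** For each $k<j$, a copy of $\mathcal W_{j-k}$ in which the input or output numbered $h$ is the node $(k+h,k,j)$.
- **(A5)** $(i,k,j)\to\langle j+1,\min\{i+K,n+1\}\rangle$ whenever $j\le n$ and $j<i+K$.
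- **(A6)** $(n+1,k,n+1)\to$ sink, for $k\in[n+1]$.

There are $O(n^3)$ nodes and arcs, uniformly in $K$. Given a nonnegative unit source–sink flow, let $t_{kj}$ be the total flow on arcs labeled $[k,j]$, and let $p_{ikj}$ be the flow entering $(i,k,j)$.

Let $CF$ consist of the points $(t,q,s,p,o)$ for which $(t,p)$ arises from such a flow and, for all $i\in[n]$ and $k\le i\le j$,
$$q_i=\sum_{k\le i\le j}p_{ikj},\qquad s_i^{\rm L}p_{ikj}\le o_{ikj}\le s_i^{\rm U}p_{ikj},\tag{5a}$$
$$s_i^{\rm L}(1-q_i)\le s_i-\sum_{k\le i\le j}o_{ikj}\le s_i^{\rm U}(1-q_i).\tag{5b}$$
The sums run over $k$ and $j$. The linking constraints (5) are those of Jiang et al. (2017).

**Theorem 1.** *For every $K\in[2,n+1]$, we have $CF=\operatorname{conv}(F)$. This extended formulation has size $O(n^3)$, uniformly in $K$. Every extended formulation of $\operatorname{conv}(F)$ has size at least $\binom{n+2}{3}$.*

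The proof is in EC.2.3.

## 4. LP Reformulations for Server-Based Waiting Costs

Throughout this section, $c^{\rm a}=0$. By Theorem 1, any approach that describes all of $\operatorname{conv}(F)$ needs cubic size. We do better by using the fact that slot lengths are nonnegative. Define
$$\pi_{ij}=-c^{\rm u}_i+\sum_{\ell=i+1}^{j}b_\ell\qquad\forall i\in[n],\ j\in[n+1].$$
For $j\ge i$, these are the dual values used by Jiang et al. (2017). We also allow $j<i$, and we call $j$ a *level*.

**Lemma 3.** *For $x\ge0$, the cost $Q(x,q,s)$ is the maximum of $\sum_{i=1}^n\pi_{ij_i}(z_i-x_i)$ over all levels $1\le j_0\le j_1\le\dots\le j_n\le n+1$ such that $j_i=j_{i-1}$ whenever $q_i=0$.*

The proof is in EC.2.4. The level is thus constant along a run of no-shows, so the contribution of the run is a difference of two prefix sums. The best starting point of the run is then a sliding-window maximum, to which Lemma 2 applies.

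This leads to the following constraints in $x,\rho,\gamma$ and free variables $\sigma,G,V,P,S,M$. They are imposed for all $j\in[n+1]$ and both values $\hat s\in\{s_i^{\rm L},s_i^{\rm U}\}$.
$$\begin{aligned}
&\sigma_i\ge-\rho_i\hat s&&\forall i\in[n],&&\text{(6a)}\\
&G_{0j}=V_{0j}=0,\quad G_{ij}=G_{i-1,j}+\sigma_i-\pi_{ij}x_i&&\forall i\in[n],&&\text{(6b)}\\
&V_{ij}+G_{ij}\ge M_{ij}+\pi_{ij}(\hat s-x_i)-\rho_i\hat s-\gamma_i&&\forall i\in[n],&&\text{(6c)}\\
&P_{hj}\ge V_{hj},\quad S_{hj}\ge V_{hj}&&\forall h\in[0,n],&&\text{(6d)}\\
&P_{hj}\ge P_{h-1,j},\quad S_{h-1,j}\ge S_{hj}&&\forall h\in[n],\ K\nmid h,&&\text{(6e)}\\
&M_{ij}\ge G_{i-1,j}+P_{i-1,j}&&\forall i\in[n+1],&&\text{(6f)}\\
&M_{ij}\ge G_{i-1,j}+S_{i-K,j}&&\forall i\in[K,n+1],&&\text{(6g)}\\
&M_{ij}\ge M_{i,j-1}&&\forall i\in[n+1],\ j\ge2.&&\text{(6h)}
\end{aligned}$$

**Theorem 2.** *Suppose that waiting costs are server-based and $K\in[2,n+1]$. For fixed $x\in X$ and $\rho,\gamma\in\mathbb R^n$, the minimum of $M_{n+1,n+1}$ subject to (6) is $H(x,\rho,\gamma)$. Hence model (2) is equivalent to*
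$$\min\big\{\mu^{\mathsf T}\rho+\nu^{\mathsf T}\gamma+M_{n+1,n+1}:\ x\in X,\ \text{(6a)–(6h)}\big\}.$$
*This gives an LP reformulation of size at most $9(n+1)^2$, with $O(n^2)$ variables, equations, and nonzero coefficients.*

The same system serves a risk-averse operator. For $\epsilon\in(0,1)$, recall that $\mathrm{CVaR}_{1-\epsilon}(Q)=\min_\zeta\{\zeta+\epsilon^{-1}\mathbb E[(Q-\zeta)^+]\}$.

**Corollary 1.** *For server-based waiting costs and every $K$, the set of $x\in X$ satisfying $\sup_{\mathbb P\in\mathcal F}\mathrm{CVaR}_{1-\epsilon}(Q(x,q,s))\le\overline Q$ has an extended formulation of size $O(n^2)$.*

Both results are proved in EC.2.5.

## 5. General Waiting Time Costs

When $c^{\rm a}\ne0$, attendance changes the price of waiting as well as the workload. The size of an LP reformulation is then governed by $n/K$.

**Theorem 3.** *There are absolute constants $C,\delta>0$ such that the following hold for general waiting costs.*

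*(i) Every instance has an LP reformulation of size $O(n^2K^{2n/(K+1)})$, and of size $O(n^2)$ if $K=n+1$.*

*(ii) If $n\ge CK$, some instance with parameters $n,K$ has no LP reformulation of size less than $K^{\delta\sqrt{n/K}}$.*

*(iii) If $n\ge CK$ and $K\ge n^{1-\delta}$, some instance with parameters $n,K$ has no LP reformulation of size less than $K^{\delta n/K}$.*

*Consequently, for $K=K(n)$, all instances have LP reformulations of size polynomial in $n$ if and only if $K(n)=\Omega(n)$.*

In the range of (iii), the worst-case size is therefore $K^{\Theta(n/K)}$. The instances in (ii) and (iii) have encoding length polynomial in $n$. Their durations are deterministic, some attendance probabilities are $0$ or $1$, and their only nonzero costs are the $c^{\rm a}_i$. A variant of the construction also limits methods other than LP.

**Proposition 2.** *For general waiting costs and every fixed $K\ge2$, computing the optimal value of (2) is NP-hard.*

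The proofs are in EC.3.

## 6. Conclusions

With server-based waiting costs, every limit on consecutive no-shows leads to an LP of quadratic size, so $K$ can be chosen on modeling grounds alone. With heterogeneous attendance-dependent costs, polynomial size is guaranteed exactly when $K$ is at least a constant fraction of $n$.

Our results concern formulation size, and we have not measured solver times. We do not know whether the quadratic size in Theorem 2 is optimal. For general costs and small $K$, a gap remains between the exponents $\sqrt{n/K}$ and $n/K$.

---

# E-Companion: Proofs

## EC.1. Proof of Lemma 1

Substituting $u_i=w_{i+1}-w_i-z_i+x_i$ into (1) gives the first identity in (3). The second follows by induction on $\ell$. Together they show that $Q$ is convex in $s$ for fixed $x$ and $q$.

Given $\mathbb P\in\mathcal F$, replace $s$ by a random point of $\hat D_s$ whose conditional mean given $(q,s)$ is $s$. This preserves the means and, by Jensen's inequality, does not decrease the expected cost. Thus $\Phi(x)$ is the value of a feasible, bounded, finite LP over distributions on $D_q^{(K)}\times\hat D_s$. LP duality gives the stated formula, with the minimum attained. $\square$

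## EC.2. Proofs for the Convex Hull and Server-Based Costs

### EC.2.1. Proof of Proposition 1

Let $m=n-K+1\le n-2$. For $k\in[m]$, let $\Pi_k$ be the partition with intervals $[1,k-1]$, $[k,n-1]$, and $[n,n+1]$, omitting the first if $k=1$.

We define a point that depends affinely on $v\in\mathbb R^m$. Let $t$ be the average of the incidence vectors of $\Pi_1,\dots,\Pi_m$. Set $p_{ikj}=t_{kj}$ for $i<m$, and
$$p_{n-2,k,n-1}=p_{n-1,k,n-1}=\frac{1-v_k}{2m}\quad\forall k\in[m],\qquad p_{n,n,n+1}=\frac1{2m}.$$
All other $p_{ikj}$ are zero. Define $q$ by (5a), and put $s=s^{\rm L}$ and $o_{ikj}=s_i^{\rm L}p_{ikj}$. We claim that this point lies in $\operatorname{conv}(F)$ if and only if
$$-1\le v_k\le1\quad\forall k\in[m],\qquad \sum_{k=1}^mv_k^+\le\frac12.\tag{EC.1}$$

Suppose that the point is the mean of a random element of $F$. The only partitions using intervals in the support of $t$ are the $\Pi_k$, so each has probability $1/m$. Given $\Pi_k$, appointments $n-2$ and $n-1$ each show up with probability $(1-v_k)/2$. Hence $|v_k|\le1$, and both are absent with conditional probability at least $v_k^+$. Appointments $m,\dots,n-3$ are always absent, so this event forces appointment $n$ to show up. Therefore $\sum_kv_k^+/m\le1/(2m)$.

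Conversely, suppose that (EC.1) holds. Choose $\Pi_k$ uniformly. Couple appointments $n-2$ and $n-1$ with the required conditional marginals so that both are absent with conditional probability exactly $v_k^+$. Let appointment $n$ show up whenever both are absent, and on a further event that brings its probability to $1/(2m)$. Let appointments before $m$ always show up and appointments $m,\dots,n-3$ never. Every resulting pattern belongs to $D_q^{(K)}$, which proves the claim.

The last condition in (EC.1) is equivalent to $\sum_{k\in I}v_k\le1/2$ for all nonempty $I\subseteq[m]$. For a given $I$, take $v_k=1/(2|I|)$ on $I$ and $v_k=-1/2$ elsewhere. This makes the inequality for $I$ tight and all other inequalities strict. Thus the full-dimensional polytope (EC.1) has at least $2^m-1$ facets. Any description of $\operatorname{conv}(F)$ yields a description of this polytope by substitution, so it has at least that size. $\square$

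### EC.2.2. Proof of Lemma 2

Acyclicity and the arc count are immediate. Node $P_h$ is reachable from the inputs $K\lfloor h/K\rfloor,\dots,h$. Node $S_h$ is reachable from the inputs $h,\dots,\min\{K\lfloor h/K\rfloor+K-1,\,m-1\}$.

If $i<K$, output $i$ is therefore reachable exactly from $[0,i-1]$. If $i\ge K$, the window $[i-K,i-1]$ contains exactly one multiple $e$ of $K$, and $P_{i-1}$ is reachable from $[e,i-1]$. Node $S_{i-K}$ is reachable from $[i-K,e-1]$ if $e>i-K$, and from the whole window if $e=i-K$. In both cases the union is the window. $\square$

### EC.2.3. Proof of Theorem 1

**Step 1: Paths.** Assign height $k-\frac12$ to $\langle k,d\rangle$ and height $i$ to $(i,k,j)$. Arcs (A2), (A3), and (A5), and passages through (A4), increase the height. Arcs (A1) preserve it and decrease $d$. Hence $\mathcal N$ is acyclic.

Consider a source–sink path. After an arc labeled $[k,j]$, its next boundary node has first index $j+1$, unless $j=n+1$, in which case it proceeds to the sink. So the labels partition $[n+1]$, and each visited show node belongs to the current interval. Set $q_i=1$ if the path visits a show node with first index $i$, and $q_i=0$ otherwise.

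Whenever the path is at $\langle k,d\rangle$, we have $d\le h+K$, where $h$ is the latest show so far, initially $0$. Together with Lemma 2, this shows that successive shows are at most $K$ apart. Thus $q\in D_q^{(K)}$, and the path gives $p_{ikj}=q_it_{kj}$.

Conversely, fix a partition and $q\in D_q^{(K)}$. We construct a path that begins each interval $[k,j]$ at $\langle k,d\rangle$ with $d=\min\{h+K,n+1\}$, where $h$ is the last show before $k$. The source has this form. The next show $i$ satisfies $k\le i\le d$.

- If $i>j$, use (A2).
- If $i\le j$, use (A1) to reach $\langle k,i\rangle$ and then (A3). Visit the remaining shows of the interval through (A4). Leave by (A6) if $j=n+1$. Otherwise leave by (A5), which exists because the next show lies beyond $j$ and within distance $K$.

Unit flows in an acyclic network are convex combinations of paths. They therefore project onto the convex hull of the $(t,p)$-parts of the points of $F$.

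**Step 2: Durations.** Every point of $F$ satisfies (5), so $\operatorname{conv}(F)\subseteq CF$. For the converse, take a point of $CF$. By Step 1 and (5a), write $(t,q,p)=\sum_r\lambda_r(t^r,q^r,p^r)$ as a convex combination of path vectors with $\lambda_r>0$. Define
$$s_i^r=\begin{cases}o_{ikj}/p_{ikj}&\text{if }p^r_{ikj}=1,\\[2pt] \big(s_i-\sum_{k\le i\le j}o_{ikj}\big)/(1-q_i)&\text{if }q_i^r=0,\end{cases}\qquad o^r_{ikj}=s^r_ip^r_{ikj}.$$
Each denominator used is at least $\lambda_r$, and $s^r\in D_s$ by (5). So these points belong to $F$. Their weighted averages are $s$ and $o$, because (5) forces a numerator to vanish whenever its denominator does. Hence $CF\subseteq\operatorname{conv}(F)$. The size bound follows from the arc count.

**Step 3: Optimality.** For $k\le i\le j\le n$, fix a partition containing $[k,j]$. Compare the pattern in which everyone shows up with the one in which only $i$ is absent. Both are feasible, and their $p$-vectors differ only in $p_{ikj}$. Thus $\dim\operatorname{conv}(F)\ge\binom{n+2}3$.

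A polyhedron defined by $r$ inequalities and any number of equations has dimension at most $r$ modulo its lineality space. If its projection is bounded, the lineality space projects to zero. Hence $r\ge\binom{n+2}3$. $\square$

### EC.2.4. Proof of Lemma 3

For any nondecreasing levels,
$$\sum_{i=1}^n\pi_{ij_i}(z_i-x_i)=\sum_{i=1}^nc_i^{\rm u}(x_i-z_i)+\sum_{\ell=2}^{n+1}b_\ell\sum_{i<\ell:\ j_i\ge\ell}(z_i-x_i).$$
The last sum runs over an interval $[k,\ell-1]$, possibly empty, so it is at most $w_\ell$. By (3) and $b_\ell\ge0$, the whole expression is at most $Q$.

To attain $Q$, let $j_0=1$ and let $j_i$ be the largest $j\in[i,n+1]$ for which $w_{i+1},\dots,w_j$ are all positive. These levels are nondecreasing. The set $\{i<\ell:j_i\ge\ell\}$ is $[k,\ell-1]$, where $k$ is the last index in $[\ell]$ with $w_k=0$. The sum over this set equals $w_\ell$.

Now scan $i=1,\dots,n$, and lower $j_i$ to the current $j_{i-1}$ whenever $q_i=0$. The levels remain nondecreasing. The affected term is $-\pi_{ij_i}x_i$, which does not decrease because $x_i\ge0$ and $\pi_{ij}$ is nondecreasing in $j$. The resulting levels have the required form and still attain $Q$. $\square$

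### EC.2.5. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix $x\in X$, $\rho$, $\gamma$, and, for the moment, $\sigma$. Then (6b) determines $G$. Put
$$f_{ij}=\max_{\hat s\in\{s_i^{\rm L},s_i^{\rm U}\}}\{\pi_{ij}(\hat s-x_i)-\rho_i\hat s-\gamma_i\},\qquad g_{ij}=\sigma_i-\pi_{ij}x_i.$$

A *plan of length $i$* consists of bits $q_1,\dots,q_i$ without $K$ consecutive zeros, and levels $j_0\le\dots\le j_i$ with $j_\ell=j_{\ell-1}$ whenever $q_\ell=0$. Its value is
$$\sum_{\ell=1}^i\big[q_\ell f_{\ell j_\ell}+(1-q_\ell)g_{\ell j_\ell}\big].$$
For $i\in[n+1]$, let $M^*_{ij}$ be the largest value of a plan of length $i-1$ whose last level is at most $j$. Set $V^*_{0j}=0$ and $V^*_{hj}=M^*_{hj}+f_{hj}-G_{hj}$ for $h\in[n]$.

Classify plans of length $i-1$ by their last level $j'$ and their last show $h$, with $h=0$ if there is none. The final run of no-shows is allowed exactly when $h\ge i-K$, and it contributes $G_{i-1,j'}-G_{hj'}$. If $h\ge1$, the best value through position $h$ is $M^*_{hj'}+f_{hj'}$. Therefore
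$$M^*_{ij}=\max_{j'\le j}\ \ \max_{(i-K)^+\le h<i}\big\{V^*_{hj'}+G_{i-1,j'}\big\}.\tag{EC.2}$$

For each $j$, constraints (6d)–(6g) say that values do not decrease along the arcs of $\mathcal W_{n+1}$, where input $h$ has value $V_{hj}$ and output $i$ has value $M_{ij}-G_{i-1,j}$. By Lemma 2, suitable $P$ and $S$ exist if and only if
$$M_{ij}\ge V_{hj}+G_{i-1,j}\qquad\text{whenever }(i-K)^+\le h<i.\tag{EC.3}$$
For sufficiency, give each internal node the largest value of an input from which it is reachable.

By (6c), (6h), (EC.2), and (EC.3), induction on $i$ shows that every feasible solution has $M\ge M^*$ and $V\ge V^*$. Conversely, $(M^*,V^*)$ extends to a feasible solution. So the minimum of $M_{n+1,n+1}$ for fixed $\sigma$ is the best value of a plan of length $n$.

Plan values are nondecreasing in $\sigma$. It is therefore optimal in (6a) to take $\sigma_i=\max\{-\rho_is_i^{\rm L},-\rho_is_i^{\rm U}\}$. For this choice, the best plan value is $H(x,\rho,\gamma)$, as one sees by inserting Lemma 3 into (4) and maximizing over each $s_i$ separately.

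By Lemma 1, adding $x\in X$ and $\theta\ge\mu^{\mathsf T}\rho+\nu^{\mathsf T}\gamma+M_{n+1,n+1}$ to (6) gives an LP reformulation. Its size is at most
$$3(n+1)^2+6n(n+1)+3n+1\le9(n+1)^2.$$
Each row of (6) has at most six nonzero coefficients. $\square$

*Proof of Corollary 1.* We follow the reduction in Section EC.2 of Jiang et al. (2017). Since $(Q-\zeta)^+$ is convex in $s$, we may restrict to distributions on $D_q^{(K)}\times\hat D_s$, as in Lemma 1. We may also restrict $\zeta$ to a compact interval containing all values of $Q$.

The minimax theorem and LP duality now show that the CVaR constraint holds if and only if some $\zeta,\theta,\rho,\gamma$ satisfy
$$\zeta+\epsilon^{-1}(\mu^{\mathsf T}\rho+\nu^{\mathsf T}\gamma+\theta)\le\overline Q,\qquad\theta+\zeta\ge H(x,\rho,\gamma),\qquad\theta\ge H_0(\rho,\gamma).$$
Here $H_0$ is (4) with all unit costs zero. Apply Theorem 2 to $H$ and to $H_0$. $\square$

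## EC.3. Proofs for General Waiting Time Costs

### EC.3.1. Proof of Theorem 3(i)

Let $\mathcal R$ be the family of inclusion-minimal sets of shows allowed by $D_q^{(K)}$. A pattern is feasible exactly when its set of shows contains some $R\in\mathcal R$. Hence $H=\max_{R\in\mathcal R}H_R$, where $H_R$ is (4) with $q$ ranging over all binary vectors equal to $1$ on $R$.

We first bound $|\mathcal R|$. If $K=n+1$, then $\mathcal R=\{\emptyset\}$. Otherwise write $R=\{h_1<\dots<h_r\}$, with $h_0=0$ and $h_{r+1}=n+1$. Minimality gives $h_{k+1}-h_{k-1}\ge K+1$ for $k\in[r]$. Summing yields $r(K+1)\le2n$. The set $R$ is determined by the word $(h_k-h_{k-1})_{k\in[r]}$ over the alphabet $[K]$. By minimality, none of these words is a prefix of another. Thus $|\mathcal R|\le K^{2n/(K+1)}$.

Next fix $R$, and let $\Delta_i=s_i^{\rm U}-s_i^{\rm L}$. Encode $(q_i,s_i)$ by binary variables $\underline q_i\le q_i\le\overline q_i$, with
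$$s_i=s_i^{\rm L}+\Delta_i(1+\underline q_i-\overline q_i),\qquad z_i=s_i^{\rm L}q_i+\Delta_i\underline q_i.$$
The four possible triples give the four combinations of attendance and extreme duration.

Put $b^{\rm s}_\ell=b_\ell$ and $b^{\rm a}_\ell=c^{\rm a}_\ell$. For $\kappa\in\{\mathrm s,\mathrm a\}$ and $1\le i<\ell\le n+1$, introduce binary variables satisfying
$$\eta^\kappa_{1\ell}\le\dots\le\eta^\kappa_{\ell-1,\ell},\qquad\eta^{\rm a}_{\ell-1,\ell}\le q_\ell,\qquad\phi^\kappa_{i\ell}\le\min\{\eta^\kappa_{i\ell},q_i\},\qquad\psi^\kappa_{i\ell}\le\min\{\eta^\kappa_{i\ell},\underline q_i\}.$$
Fix $q_i=1$ for $i\in R$, and maximize
$$\sum_{i=1}^n\big[c_i^{\rm u}(x_i-z_i)-\rho_is_i-\gamma_iq_i\big]+\sum_{\kappa}\sum_{\ell=2}^{n+1}b^\kappa_\ell\sum_{i<\ell}\big(s_i^{\rm L}\phi^\kappa_{i\ell}+\Delta_i\psi^\kappa_{i\ell}-x_i\eta^\kappa_{i\ell}\big).$$

The coefficients of $\phi$ and $\psi$ are nonnegative, so we may set these variables to their upper bounds. The innermost sum becomes $\sum_{i<\ell}\eta^\kappa_{i\ell}(z_i-x_i)$. By (3), its maximum over $\eta$ is $w_\ell$ for $\kappa=\mathrm s$, and $q_\ell w_\ell$ for $\kappa=\mathrm a$. The optimal value is therefore $H_R$.

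There are $O(n^2)$ constraints, each of which bounds one variable or compares two. The constraint matrix is totally unimodular, so integrality can be relaxed. The objective coefficients and its constant term are affine in $(x,\rho,\gamma)$. LP duality thus gives an extended formulation of size $O(n^2)$ for the epigraph of $H_R$. Impose these systems for all $R\in\mathcal R$ and apply Lemma 1. $\square$

### EC.3.2. Embedding a Matrix into a Scheduling Instance

The nonnegative rank $\operatorname{rank}_+(A)$ is the least number of nonnegative rank-one matrices that sum to $A$.

**Lemma EC.1.** *Let $\mathcal I$ be a family of nonempty subsets of $[N]$ that contains all singletons, and suppose that each singleton lies in a larger member. Let $d\ge1$ satisfy $2^{d|I|}\le\max\{K,4\}$ for all $I\in\mathcal I$, and let $n\ge7K|\mathcal I|$.*

*Let $A$ be a nonnegative matrix with columns indexed by $\beta\in(\{0,1\}^d)^N$. Suppose that each row is a sum, over $I\in\mathcal I$, of real functions of $(\beta_v)_{v\in I}$. Then there is an instance with parameters $n,K$ and encoding length polynomial in $n$ for which every LP reformulation has size at least $\operatorname{rank}_+(A)-1$.*

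*Proof.* **Step 1: A subset-sum equation.** For each $I\in\mathcal I$, create a *group* whose *options* are the values of $(\beta_v)_{v\in I}$. A *choice* selects one option in each group, and we identify it with its incidence vector $\chi$.

For each nonsingleton $I$, each $v\in I$, and each bit of $\beta_v$, require that groups $I$ and $\{v\}$ agree on that bit. These are linear equations in $\chi$ with coefficients in $\{0,\pm1\}$. The choices satisfying them correspond bijectively to the columns $\beta$, and we denote them by $\chi^\beta$. For each row $\alpha$, there is a vector $\lambda^\alpha$ with $A_{\alpha\beta}=(\lambda^\alpha)^{\mathsf T}\chi^\beta$.

If $K\le3$, replace each option by a new group with two options, "on" and "off." The on option inherits all coefficients, and the off option has zero coefficients. Add equations saying that exactly one option of each old group is on.

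In either case, we have $m$ groups, with $2\le m\le4|\mathcal I|$, and group $g$ has $n_g\le K$ options. Also $1+m(K+1)\le n$. Write the equations as $E\chi=e$. There are $O(n)$ of them. By the assumption on $\mathcal I$, distinct options of one group have distinct columns of $E$.

Let $\Lambda=m+2$, and define
$$a_\ell=a_0+\sum_r\Lambda^rE_{r\ell},\qquad B=ma_0+\sum_r\Lambda^re_r.$$
Since $m\ge2$, we can choose an integer $a_0$ with $O(n\log n)$ bits such that $1\le a_\ell\le B$ for every option $\ell$.

If a nonzero integer vector $y$ has all entries smaller than $\Lambda$ in absolute value, then $\sum_r\Lambda^ry_r\ne0$. Applied to $E\chi-e$, this shows that $a^{\mathsf T}\chi=B$ holds exactly for the choices $\chi^\beta$. Applied to differences of columns, it shows that the $a_\ell$ are distinct within each group.

**Step 2: The instance.** Set $T=2Bm$. All durations are deterministic. Arrange the appointments as follows.

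- Appointment $1$ has duration $T$ and $\nu_1=1/K$.
- For $g=1,\dots,m$ in turn, place one separator with attendance probability $1$, followed by a block of $K$ appointments. The block lists the options of group $g$ by decreasing $a_\ell$, and is padded by appointments with attendance probability $0$.
- Option $\ell$ of group $g$ has duration $a_\ell$, cost $c^{\rm a}_\ell=2B-a_\ell$, and $\nu_\ell=1/n_g$.
- Any remaining appointments have attendance probability $1$.

All other durations and costs are zero. We now index options by their positions.

Each block must contain a show, and its expected number of shows is $1$. So under every $\mathbb P\in\mathcal F$, the options that show up form a choice almost surely. Conversely, every choice, with either value of $q_1$, gives a pattern in $D_q^{(K)}$. Indeed, any $K$ consecutive positions either form a block or include an appointment that always shows up.

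For every choice $\chi$, some $\mathbb P\in\mathcal F$ selects $\chi$ whenever $q_1=1$. To construct it, conditionally on $q_1=0$, select option $\ell$ of group $g$ with probability
$$\frac{1/n_g-\chi_\ell/K}{1-1/K}.$$
These numbers are nonnegative, sum to one in each group, and give the prescribed means.

Let $\tau_\ell=\sum_{i<\ell}x_i\le T$ be the arrival time of appointment $\ell$. If $q_1=1$, the server is occupied until time $T$, so $w_\ell=T-\tau_\ell+\sum_{1<i<\ell}z_i$ for $\ell\ge2$. The cost of the choice $\chi$ with options $\ell_1,\dots,\ell_m$ is then the affine function
$$J_\chi(x)=\sum_{g=1}^m(2B-a_{\ell_g})\Big(T-\tau_{\ell_g}+\sum_{g'<g}a_{\ell_{g'}}\Big).\tag{EC.4}$$
Since $Q\ge0$, we conclude that
$$\Phi(x)\ge J_\chi(x)/K\qquad\text{for all }x\in X\text{ and all choices }\chi.\tag{EC.5}$$

**Step 3: One schedule for each row.** Choose $\varepsilon>0$ with $\varepsilon|\lambda^\alpha_\ell|\le1/(4m)$ for all $\alpha$ and $\ell$. For row $\alpha$, give option $\ell$ of group $g$ the arrival time
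$$\tau_\ell=2Bg-\frac{a_\ell}2+\frac{\varepsilon\lambda_\ell^\alpha}{2B-a_\ell}.$$
Set $\tau_1=0$, and give every other appointment the arrival time of its predecessor.

The last term is at most $1/4$ in absolute value. Since the $a_\ell$ are decreasing integers within a group, the arrival times are nondecreasing there. The times of the options in group $g$ lie between $2Bg-B/2-1/4$ and $2Bg-1/4$. Hence all arrival times are nondecreasing and lie between $0$ and $T$, so they define a schedule $x^\alpha\in X$.

Options in different groups arrive at least $3B/2$ apart, and their durations are at most $B$. Thus, if $q_1=0$, no option that shows up has to wait, and the cost is zero.

If $q_1=1$, substitute the arrival times into (EC.4). With $Z_g=a_{\ell_g}$ and $\Gamma=2B^2m(m-1)+B^2/2$, we obtain
$$\begin{aligned}J_\chi(x^\alpha)&=\sum_{g=1}^m(2B-Z_g)\Big(2B(m-g)+\frac{Z_g}2+\sum_{g'<g}Z_{g'}\Big)-\varepsilon(\lambda^\alpha)^{\mathsf T}\chi\\&=\Gamma-\frac12(a^{\mathsf T}\chi-B)^2-\varepsilon(\lambda^\alpha)^{\mathsf T}\chi.\end{aligned}$$
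The second equality uses the identities
$$\sum_g\sum_{g'<g}Z_{g'}=\sum_g(m-g)Z_g,\qquad \sum_gZ_g\Big(\frac{Z_g}2+\sum_{g'<g}Z_{g'}\Big)=\frac12\Big(\sum_gZ_g\Big)^2.$$

For $\chi=\chi^\beta$, the cost is $\Gamma-\varepsilon A_{\alpha\beta}\le\Gamma$. For any other choice, it is at most $\Gamma-\frac12+\frac14$. Therefore $\Phi(x^\alpha)\le\Gamma/K$.

**Step 4: Factorization.** Take an LP reformulation with $r$ inequalities. By (EC.5), each affine function $\theta-J_{\chi^\beta}(x)/K$ is nonnegative on its feasible set. By Farkas' lemma, on that set it equals a nonnegative constant plus a nonnegative combination of the $r$ slacks, with coefficients depending only on $\beta$.

By Step 3, each point $(x^\alpha,\Gamma/K)$ lifts to a feasible solution, whose slacks depend only on $\alpha$. Evaluating there expresses the matrix $\varepsilon A/K$ as a sum of $r+1$ nonnegative matrices of rank at most one. Thus $r+1\ge\operatorname{rank}_+(A)$. $\square$

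### EC.3.3. Proof of Theorem 3(ii), (iii), and the Threshold

Throughout, $C$ is sufficiently large and $\delta$ is sufficiently small.

**Part (ii).** Kaibel and Weltge (2015) prove that the matrix $A_{\alpha\beta}=(1-\alpha^{\mathsf T}\beta)^2$, indexed by $\alpha,\beta\in\{0,1\}^L$, has rectangle covering number at least $1.5^L$. Hence its nonnegative rank is at least $1.5^L$. Take
$$N=\big\lfloor\sqrt{n/(7K)}\big\rfloor,\qquad d=\max\{1,\lfloor\tfrac12\log_2K\rfloor\},\qquad L=Nd,$$
and let $\mathcal I$ consist of all singletons and pairs. Then $|\mathcal I|\le N^2$. Each row of $A$ is quadratic in the bits of $\beta$, so it has the form required by Lemma EC.1. Since $d\ge\frac14\log_2K$, the lemma gives the lower bound
$$1.5^{Nd}-1\ge K^{\delta\sqrt{n/K}}.$$

**Part (iii).** For $f:\{\pm1\}^N\to\mathbb R_+$, let $\deg f$ be its polynomial degree. Let $\deg_+f$ be the least $k$ such that $f$ is a sum of nonnegative functions of at most $k$ variables each. We use two published results.

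*(a) Kothari et al. (2017, Theorem 1.7).* There are constants $c_1,c_2>0$ and functions $\omega_d:\{0,1\}^d\times\{0,1\}^d\to\{\pm1\}$ with the following property. If $f\ge0$ has mean $1$ under the uniform distribution and $d\ge c_2\log_2N$, then the matrix $A_{\alpha\beta}=f(\omega_d(\alpha_1,\beta_1),\dots,\omega_d(\alpha_N,\beta_N))$ satisfies
$$\operatorname{rank}_+(A)\ge2^{c_1d\,(\deg_+(f+1/N)-8\deg f)}.$$

*(b) Grigoriev (2001) and Schoenebeck (2008).* There are constants $c_3,c_4>0$ such that, for all large $N$, some system of at most $c_3N$ parity equations, each on three distinct variables, has the following properties. The fraction $\operatorname{val}(y)$ of equations satisfied is at most $3/4$ for every $y\in\{\pm1\}^N$. Yet some linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $c_4N$ satisfies $\tilde{\mathbb E}[1]=\tilde{\mathbb E}[\operatorname{val}]=1$, and is nonnegative on every nonnegative function of at most $c_4N$ variables.

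Take $N=\lfloor n/(7(c_3+2)K)\rfloor$, $d=\lfloor\frac13\log_2K\rfloor$, and $f=3-4\operatorname{val}$. Then $f\ge0$, its mean is $1$, and $\deg f\le3$. Also $\tilde{\mathbb E}[f+1/N]=-1+1/N<0$, so $\deg_+(f+1/N)>c_4N$.

The hypothesis $K\ge n^{1-\delta}$ gives $K\ge(n/K)^{(1-\delta)/\delta}$. Hence $K\ge8$ and $d\ge\frac16\log_2K\ge c_2\log_2N$.

Let $\mathcal I$ consist of the singletons, the pairs $\{v,v+1\}$, and the triples occurring in the equations. Then $|\mathcal I|\le(c_3+2)N$, and the matrix in (a) meets the conditions of Lemma EC.1. The resulting lower bound is
$$2^{c_1d(c_4N-24)}-1\ge K^{\delta n/K}.$$

**The threshold.** If $K(n)=\Omega(n)$, the bound in (i) is polynomial. Otherwise $n/K\to\infty$ along a subsequence. On it, the bound in (ii) is at least $n^{(\delta/2)\sqrt{n/K}}$ when $K\ge\sqrt n$, and at least $2^{\delta n^{1/4}}$ when $K<\sqrt n$. It therefore exceeds every polynomial in $n$. $\square$

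### EC.3.4. Proof of Proposition 2

We reduce from PARTITION: given positive integers $e_1,\dots,e_m$ with sum $2B$, decide whether some subset sums to $B$.

Use the layout in Step 2 of Lemma EC.1 with $n=1+m(K+1)$, but set $\nu_1=1$. Give group $g$ two options, of durations $e_g$ and $0$, each with attendance probability $1/2$. An option of duration $a_\ell$ again has cost $c_\ell^{\rm a}=2B-a_\ell\ge0$.

The cost is always (EC.4). The schedule $x=(T,0,\dots,0)$ minimizes it for all choices simultaneously, so this schedule is optimal.

Let $Z_g$ be the duration of the option selected in group $g$, and let $Z=\sum_gZ_g$. The set $\mathcal F$ corresponds to all couplings in which each $Z_g$ is uniform on $\{0,e_g\}$. Since $\mathbb E[Z]=B$, the optimal value is
$$\max_{\mathbb P\in\mathcal F}\mathbb E\Big[\sum_g(2B-Z_g)\sum_{g'<g}Z_{g'}\Big]=B\sum_g(m-g)e_g+\frac14\sum_ge_g^2-\frac{B^2}2-\frac12\min_{\mathbb P\in\mathcal F}\operatorname{Var}(Z).$$

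If some subset sums to $B$, selecting it or its complement with equal probability gives variance zero. Conversely, variance zero means $Z=B$ almost surely, which exhibits such a subset. The optimal value therefore decides PARTITION. $\square$
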